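# The Cost of the Proximal Parameter in Normal Map-Based Proximal SGD: Lower and Upper Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal map-based proximal stochastic gradient method (Norm-SGD) of Qiu, Jiang, and Milzarek keeps its proximal parameter $\lambda$ fixed while its step sizes vary. Let $L$ be the smoothness constant and $\kappa=\lambda L$. The leading term of the known complexity bound carries a factor $\kappa^5$ for large $\kappa$ and $1/\kappa$ for small $\kappa$. We determine how much of this loss is real. For nonconvex composite problems with initial gap $\Delta$, noise variance $\sigma^2$, and sufficiently small $\varepsilon$, the worst-case number of iterations needed for $\varepsilon$-stationarity is of order
$$(1+\kappa)^2(L+\lambda^{-1})\Delta\varepsilon^{-2}+(1+\kappa)^4L\Delta\sigma^2\varepsilon^{-4}.$$
The lower bound covers every prescribed schedule with steps at most $\lambda$, and every rule that chooses steps of at most $\min\{\lambda,2/L\}$ from past information. It uses five variables, three sign constraints, and bounded noise whose amplitude depends on the iterate and may depend on the step size. Constant steps attain the bound for $\kappa\ge1/32$. For smaller $\kappa$ they lose a factor $1/\kappa$, which we remove by a final phase of decreasing steps started at a random time.

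## 1. Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^d}\ \psi(x):=f(x)+\varphi(x)\tag{1.1}$$
under the following conditions.

- **(H.1)** $\varphi$ is convex, lsc., and proper. The function $f$ is $C^1$ around $\operatorname{dom}\varphi$, and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}\varphi$.
- **(H.2)** $\bar\psi:=\inf\psi>-\infty$.

At iteration $k$, an $\mathcal F_{k+1}$-measurable estimate $g^k=\nabla f(x^k)+e^k$ is available, where $\{\mathcal F_k\}$ is a filtration. With $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$, we assume:

- **(S.1)** $\mathbb E_k[e^k]=0$ almost surely (a.s.).
- **(S.2)** $\mathbb E_k[\|e^k\|^2]\le\sigma^2$ a.s.

Qiu, Jiang, and Milzarek [14] proposed the following method for (1.1).

> **Norm-SGD.** Fix $\lambda>0$ and $z^0$, and let $x^0=\operatorname{prox}_{\lambda\varphi}(z^0)$. For $k=0,1,\dots$, set
> $$z^{k+1}=z^k-\alpha_k\big(g^k+\lambda^{-1}(z^k-x^k)\big),\qquad x^{k+1}=\operatorname{prox}_{\lambda\varphi}(z^{k+1}).$$

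Unlike in standard proximal SGD (Prox-SGD), the proximal parameter does not shrink with the step size. This lets Norm-SGD identify active manifolds under suitable regularity assumptions. The convergence theory in [14] admits every $\lambda>0$, and the experiments there vary $\lambda$ over five orders of magnitude.

The complexity guarantee is more sensitive. Put
$$\kappa:=\lambda L,\qquad L_\lambda:=L+2\lambda^{-1}.$$
Optimizing the step size in [14, Theorem 3.3] gives
$$O\big((1+\kappa)^3L_\lambda\Delta\varepsilon^{-2}+(1+\kappa)^5L_\lambda\Delta\sigma^2\varepsilon^{-4}\big)\tag{1.2}$$
iterations, where $\Delta$ is the initial gap defined in Section 1.2. This matches the bound for Prox-SGD [5] only when $\kappa$ is of order one.

We ask how far (1.2) can be improved, either by a better analysis or by better step sizes. The answer is expressed through
$$\tau_*:=\frac{(1+\kappa)^2\Delta}{\varepsilon^2},\qquad \alpha_*:=\Big(L_\lambda+\frac{(1+\kappa)^2L\sigma^2}{\varepsilon^2}\Big)^{-1},\qquad \mathsf K:=\frac{\tau_*}{\alpha_*}.\tag{1.3}$$
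In the following summary, $\varepsilon^2/(L\Delta)$ is below a small absolute constant.

- *(Lower bound)* Norm-SGD needs $\Omega(\mathsf K)$ iterations on a problem in $\mathbb R^5$. This holds for every deterministic schedule with $\alpha_k\le\lambda$. It also holds, with one objective for all rules, for $\mathcal F_k$-measurable steps $\alpha_k\le\min\{\lambda,2/L\}$ (Theorem 4.1).
- *(Large parameters)* For $\kappa\ge1/32$, a constant step size needs $O(\mathsf K)$ iterations (Theorem 3.1). Hence the exponents $3$ and $5$ in (1.2) can be lowered to $2$ and $4$, and no further.
- *(Small parameters)* For $\kappa\le1$, the bound (1.2) is sharp for constant steps $\alpha\le\lambda$ and mean-square stationarity (Proposition 4.5). For $\kappa\le1/32$, a randomized non-increasing schedule needs only $O(\mathsf K)$ iterations, provided that $\varepsilon^2\lceil\log_2(1/\kappa)\rceil^2\le L\Delta$ (Theorem 3.3).

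Under these conditions, the factor multiplying $L\Delta\sigma^2\varepsilon^{-4}$ is as follows.

| | $\kappa\le1$ | $\kappa\ge1$ |
|---|---|---|
| Upper bound in [14] | $1/\kappa$ | $\kappa^5$ |
| Best constant step size (tight) | $1/\kappa$ | $\kappa^4$ |
| Best rule in the classes above (tight) | $1$ | $\kappa^4$ |

In the leading term, such step sizes can thus compensate for a proximal parameter that is too small, but not for one that is too large.

### 1.1. Designing the hard instance

We first describe the construction informally, measuring time by $\sum_k\alpha_k$. While the iterates lie on a face of an orthant, the normal part of $z^k$ stores a moving average of the normal gradients over a time span of order $\lambda$. A constraint is released only when this average changes sign.

Suppose the iterates travel along the face with speed $v\approx\varepsilon/\kappa$. Within time $\lambda$, the normal gradients can then change by $L\lambda v\approx\varepsilon$. We let three of them oscillate out of phase. At every moment one is negative, so the iterate is not stationary, yet all three averages stay nonnegative. The motion lowers $f$ only at rate $v^2$, so it can last for a time $\Delta/v^2$. This gives a factor $\kappa^2$.

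A further coordinate uses the noise to climb a staircase-shaped potential. Whenever $L\alpha_k\sigma^2\gtrsim v^2$, the climb restores on average all the objective value spent on the motion. Only steps $\alpha_k\lesssim v^2/(L\sigma^2)$ make progress. This gives a second factor $\kappa^2$.

### 1.2. Stationarity measures

For $x=\operatorname{prox}_{\lambda\varphi}(z)$, Robinson's normal map [16] and the merit function used in [14] are
$$F(z):=\nabla f(x)+\lambda^{-1}(z-x),\qquad H(z):=\psi(x)+\frac{\lambda}{4(1+\kappa^2)}\|F(z)\|^2 .$$
The map $F$ is $L_\lambda$-Lipschitz, and Norm-SGD reads $z^{k+1}=z^k-\alpha_k(F(z^k)+e^k)$. We speak of an *$(L,\Delta,\sigma)$-instance* if (H.1)–(H.2) and (S.1)–(S.2) hold and $H(z^0)-\bar\psi\le\Delta$.

The natural residual $F^t_{\rm nat}(x):=t^{-1}(x-\operatorname{prox}_{t\varphi}(x-t\nabla f(x)))$ satisfies
$$\|F^t_{\rm nat}(x)\|\le\operatorname{dist}(0,\partial\psi(x))\le\|F(z)\|\qquad\text{for all }t>0;\tag{1.4}$$
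see [14, Section 1.2]. Our upper bounds control the largest of these quantities, and Theorem 4.1 bounds the smallest from below.

### 1.3. Further background

The rate $L\Delta\sigma^2\varepsilon^{-4}$ is optimal among all stochastic first-order methods in high dimension [2]. That bound has $\varphi=0$, in which case Norm-SGD does not depend on $\lambda$. The recent work [15] on Norm-SGD concerns saddle point avoidance. We are not aware of an earlier lower bound that grows with $\lambda$.

Two constructions are closest to ours. Anagnostides et al. [1] show that continuous-time follow the regularized leader can fail to approach stationarity. They keep the cumulative and instantaneous gradients of some coordinates at opposite signs. For an indicator function $\varphi$, the Euclidean version of that method corresponds to $\lambda=\infty$. Lemma 4.3 is a quantitative, discrete-time form of this mechanism for finite memory.

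Drori and Shamir [6, Theorem 2] prove an $\varepsilon^{-4}$ bound for SGD by letting the noise raise the objective while one coordinate descends a fixed slope. They use a new coordinate in every iteration and fit the objective to the step sizes. We borrow this compensation idea, and realize it with one coordinate that works for all step size rules at once. The transport effect behind this is the ratchet of Büttiker [4] and Landauer [10].

Our upper bounds use auxiliary iterates in the spirit of [12], a descent estimate similar to that for dual averaging in [11], and the Moreau envelope argument of [5]. The final phase combines Brezis' smoothing estimate [3] with stagewise decreasing steps, as used for convex problems in [7, 9].

## 2. Preliminaries and basic properties

Throughout this section, (H.1)–(H.2) and (S.1)–(S.2) hold.

### 2.1. Preparatory lemmas

We begin with a pathwise estimate for perturbed normal map steps. Both lemmas of this subsection are proved in Appendix A.

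**Lemma 2.1 (Perturbed steps).** *Let $w^{k+1}=w^k-\alpha_k(F(w^k)+r^k)$ with $0<\alpha_k\le1/L_\lambda$. Then, for all $K$,*
$$\sum_{k<K}\alpha_k\|F(w^k)\|^2\le(1+\kappa)^2\Big[8(H(w^0)-\bar\psi)+10\sum_{k<K}\alpha_k\|r^k\|^2\Big].$$

For small $\kappa$, we need a measure that reacts less strongly to noise than $F$. Write $F=\nabla h+B$, where
$$h(z):=\min_y\ \varphi(y)+\tfrac1{2\lambda}\|y-z\|^2,\qquad B:=\nabla f\circ\operatorname{prox}_{\lambda\varphi}.$$
Here $h$ is convex, $\nabla h$ is $\lambda^{-1}$-Lipschitz, and $B$ is $L$-Lipschitz. For $t>0$, define
$$\mathcal R_t(z)^2:=\min_y\ \|\nabla h(y)+B(z)\|^2+t^{-2}\|z-y\|^2 .$$
Since $\|F(z)\|\le\|\nabla h(y)+B(z)\|+\lambda^{-1}\|z-y\|$ for every $y$, we have
$$\|F(z)\|^2\le2\mathcal R_t(z)^2\qquad\text{for }t\le\lambda.\tag{2.1}$$

**Lemma 2.2 (Halving the scale).** *Let $t\le1/L$, let $N\ge2$ be an integer, and suppose $\alpha:=t/N\le\lambda$. If $z^+$ results from $N$ steps of Norm-SGD with step size $\alpha$, started at a given point $z$, then*
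$$\mathbb E[\mathcal R_{t/2}(z^+)^2]\le\Big(1+\frac2N+3000Lt\Big)\mathcal R_t(z)^2+\frac{3000\sigma^2}{N}.$$

### 2.2. An envelope merit function and approximate descent

Define
$$\tilde H(z):=\psi(\operatorname{prox}_{\lambda\varphi}(z))+\tfrac\lambda2\|F(z)\|^2,\qquad \mathcal E(z):=\min_y\ \tilde H(y)+2L\|y-z\|^2 .$$
The function $\tilde H$ is continuous because $h$ is, and it is bounded below. So the minimum is attained, and $\bar\psi\le\mathcal E\le\tilde H$. In the next estimate the noise is weighted by $L$ rather than $L_\lambda$.

**Proposition 2.3 (Approximate descent).** *If $\kappa\le1/32$ and $\alpha_k\le\lambda/4$, then*
$$\mathbb E_k[\mathcal E(z^{k+1})]\le\mathcal E(z^k)-\tfrac{\alpha_k}{10}\mathcal R_{1/L}(z^k)^2+2L\alpha_k^2\sigma^2 .$$

*Proof.* Let $z,z'$ have proximal points $x,x'$ and normal map values $F,F'$. By (H.1),
$$\psi(x')\ge\psi(x)+\langle F,x'-x\rangle-\tfrac L2\|x'-x\|^2.$$
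Moreover, $x'-x+\lambda(F'-F)=z'-z+\lambda(B(z')-B(z))$. Expanding $\|F'\|^2$ around $F$ therefore gives
$$\tilde H(z')\ge\tilde H(z)+\langle F,z'-z\rangle-\kappa\|F\|\|z'-z\|+\tfrac\lambda2\|F'-F\|^2-\tfrac L2\|z'-z\|^2.\tag{2.2}$$

Now fix $z=z^k$, let $\hat z$ attain $\mathcal E(z)$, and put $\rho:=\|z-\hat z\|$ and $\hat F:=F(\hat z)$. Apply (2.2) to the pair $(\hat z-t\hat F,\hat z)$. By the minimality of $\hat z$, as $t\downarrow0$,
$$t(1-\kappa)\|\hat F\|^2+O(t^2)\le\tilde H(\hat z)-\tilde H(\hat z-t\hat F)\le4Lt\rho\|\hat F\|+O(t^2).$$
Hence $\|\hat F\|\le5L\rho$. Testing with $y=\hat z$ then shows $\mathcal R_{1/L}(z)^2\le37L^2\rho^2$.

Next, apply (2.2) to $(z,\hat z)$. We use $\tilde H(z)-\tilde H(\hat z)\ge2L\rho^2$ and the two bounds
$$\kappa\|F\|\rho\le\tfrac\lambda8\|F\|^2+2\kappa L\rho^2,\qquad \tfrac\lambda2\|\hat F-F\|^2\ge\tfrac\lambda4\|F\|^2-\tfrac{25}2\kappa L\rho^2 .$$
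Since $\kappa\le1/32$, this yields $\langle F,z-\hat z\rangle\ge L\rho^2+\frac\lambda8\|F\|^2$. Consequently,
$$\begin{aligned}\mathbb E_k[\mathcal E(z^{k+1})]&\le\tilde H(\hat z)+2L\big(\rho^2-2\alpha_k\langle F,z-\hat z\rangle+\alpha_k^2\|F\|^2+\alpha_k^2\sigma^2\big)\\&\le\mathcal E(z)-4L^2\alpha_k\rho^2+2L\alpha_k^2\sigma^2 ,\end{aligned}$$
and the claim follows. ∎

## 3. Upper complexity bounds

### 3.1. A bound for all proximal parameters

**Theorem 3.1.** *On every $(L,\Delta,\sigma)$-instance, Norm-SGD with deterministic step sizes $\alpha_k\in(0,1/L_\lambda]$ satisfies*
$$\sum_{k<K}\alpha_k\mathbb E[\|F(z^k)\|^2]\le(1+\kappa)^2\Big[16\Delta+82L_\lambda\sigma^2\sum_{k<K}\alpha_k^2\Big].$$

*Proof.* Let $\eta^0:=0$ and $\eta^{k+1}:=(1-L_\lambda\alpha_k)\eta^k-\alpha_ke^k$. By (S.1)–(S.2),
$$\mathbb E\|\eta^{k+1}\|^2\le(1-L_\lambda\alpha_k)\mathbb E\|\eta^k\|^2+\alpha_k^2\sigma^2.$$
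Summing gives
$$L_\lambda\sum_{k<K}\alpha_k\mathbb E\|\eta^k\|^2\le\sigma^2\sum_{k<K}\alpha_k^2.\tag{3.1}$$
The points $w^k:=z^k-\eta^k$ obey the recursion of Lemma 2.1 with
$$r^k=F(z^k)-F(w^k)-L_\lambda\eta^k,\qquad\|r^k\|\le2L_\lambda\|\eta^k\|.$$
Also, $\|F(z^k)\|^2\le2\|F(w^k)\|^2+2L_\lambda^2\|\eta^k\|^2$. Apply Lemma 2.1, take expectations, and use (3.1). ∎

**Remark 3.2.** Take $\alpha_k=\alpha:=\min\{1,\varepsilon^2/(164(1+\kappa)^2\sigma^2)\}/L_\lambda$ and $K=\lceil32\tau_*/\alpha\rceil$. Then $\min_{k<K}\mathbb E\|F(z^k)\|^2\le\varepsilon^2$. For $\varepsilon^2\le L\Delta$,
$$K=O\big((1+\kappa)^2L_\lambda\Delta\varepsilon^{-2}+(1+\kappa)^4L_\lambda\Delta\sigma^2\varepsilon^{-4}\big).\tag{3.2}$$
If $\kappa\ge1/32$, then $L_\lambda\le65L$, and so $K=O(\mathsf K)$.

### 3.2. Small proximal parameters

**Theorem 3.3.** *Let $\kappa\le1/32$, $J:=\lceil\log_2(1/\kappa)\rceil$, and $J^2\varepsilon^2\le L\Delta$. There is a random non-increasing schedule of $O(\mathsf K)$ step sizes in $(0,\lambda/4]$, drawn before the run, whose last iterate satisfies $\mathbb E\|F(z^{\rm out})\|^2\le\varepsilon^2$ on every $(L,\Delta,\sigma)$-instance.*

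*Proof.* Let $\alpha\le\lambda/4$ and $M\ge J$ be such that $1/(L\alpha)$ and $M$ are powers of two. Draw $I$ uniformly from $\{0,\dots,K_1-1\}$ and take $I$ steps of size $\alpha$. We have $\mathcal E(z^0)-\bar\psi\le2(1+\kappa^2)\Delta\le4\Delta$. Summing Proposition 2.3 therefore gives
$$\mathbb E[\mathcal R_{1/L}(z^I)^2]\le\frac{40\Delta}{K_1\alpha}+20L\alpha\sigma^2 .$$

Put $t_j:=2^{-j}/L$. For $j=0,\dots,J-1$, take $N_j:=\max\{t_j/\alpha,M\}$ further steps of size $t_j/N_j=\min\{\alpha,t_j/M\}$. Lemma 2.2 applies conditionally to each stage. Since $\sum_j(2/N_j+3000Lt_j)\le6002$ and $t_J\le\lambda$, inequality (2.1) yields
$$\mathbb E\|F(z^{\rm out})\|^2\le C_0\Big(\frac{\Delta}{K_1\alpha}+L\alpha\sigma^2+\frac{J\sigma^2}M\Big)$$
with an absolute constant $C_0$.

Let $\delta:=\varepsilon^2/(3C_0)$. Choose the largest admissible $\alpha$ with $L\alpha\sigma^2\le\delta$, the smallest admissible $M\ge J(1+\sigma^2/\delta)$, and $K_1:=\lceil\Delta/(\alpha\delta)\rceil$. The right-hand side is then at most $\varepsilon^2$. The number of steps is at most
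$$K_1+\frac2{L\alpha}+JM=O\Big(\Big(\frac{L\Delta}{\varepsilon^2}+J^2\Big)\Big(\frac1\kappa+\frac{\sigma^2}{\varepsilon^2}\Big)\Big)=O(\mathsf K).\qquad∎$$

## 4. Lower complexity bounds

### 4.1. Stalling on a wrong face

We now state the main result. Recall $\tau_*$, $\alpha_*$, and $\mathsf K$ from (1.3).

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\lambda,\varepsilon>0$ and $\sigma\ge0$, with $\varepsilon^2\le cL\Delta$. Let $\varphi$ be the indicator function of $\mathbb R^2\times\mathbb R^3_+$ and let $z^0=0$. Suppose that either*

- *(a) each $\alpha_k$ is chosen by an $\mathcal F_k$-measurable rule with values in $(0,\min\{\lambda,2/L\}]$, or*
- *(b) $\{\alpha_k\}$ is a deterministic sequence in $(0,\lambda]$.*

*Then there is an $(L,\Delta,\sigma)$-instance with $\|e^k\|\le\sigma$ on which, with probability at least $0.99$,*
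$$\inf_{t>0}\|F^t_{\rm nat}(x^k)\|\ge2\varepsilon\quad\text{for all $k$ such that}\quad\sum_{i<k}\alpha_i\mathbf 1\{\alpha_i\le C\alpha_*\}\le c\tau_*.\tag{4.1}$$
*These indices include all $k\le(c/C)\mathsf K$. In case (a), the function $f$ does not depend on the rule.*

**Remark 4.2.**

- *(Step sizes)* The rule in (a) may be randomized and may know $f$, but it may not use the current sample $g^k$. Steps above $C\alpha_*$ do not count in (4.1). With a constant step size in $(C\alpha_*,\lambda]$, the method thus never reaches an $\varepsilon$-stationary point, with probability at least $0.99$.
- *(Noise)* The error acts on one coordinate and is switched on only in a fixed region of $\mathbb R^5$. There it is uniform with amplitude $\min\{\sigma,\sqrt{\Delta/(200\alpha_k)}\}$. The oracle is therefore independent of the step sizes as long as $\alpha_k\sigma^2\le\Delta/200$.
- *(Active set)* The iterates in (4.1) all lie on the face $\mathbb R^2\times\{0\}$. A long period with an unchanged active set is thus no evidence of stationarity.
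- *(SGD)* For $\lambda=2/L$, the proof below has $V\equiv1$, and the constrained coordinates can be deleted. Hence plain SGD needs $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ iterations on one function on $\mathbb R^2$, under every $\mathcal F_k$-measurable rule with $\alpha_k\le2/L$.

#### 4.1.1. Two building blocks

We work in normalized units and rescale at the end. Fix $\lambda>0$, $\sigma\ge0$, and $D\ge160000$. Put
$$v:=\min\{1,32/\lambda\},\qquad a:=2v .$$
Let $\alpha_k\in(0,\lambda]$ be $\mathcal F_k$-measurable. Step $k$ is *short* if $\alpha_k\le1/400$ and *long* otherwise. A short step is *quiet* if $\alpha_k\sigma^2<1600v^2$. Among the steps $i<k$, let $\tau_k$ be the sum of all step sizes, $S_k$ the sum of the quiet ones, and $n_k$ the number of long ones.

A *speed profile* is a $C^1$ function $V:\mathbb R\to[v,1]$ with $V(0)=1$, $|V'|\le V/32$, and $1$-Lipschitz derivative. Given $V$, define $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ by
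$$\gamma_j(s):=(1-V(s))\cos(s+2\pi j/3)+\tfrac14 .$$
One of the three cosines is always at most $-1/2$. Hence, for every $s$,
$$V(s)\ge\tfrac14\qquad\text{or}\qquad\min_j\gamma_j(s)\le-\tfrac18.\tag{4.2}$$
The moving averages of the $\gamma_j$ nevertheless stay nonnegative.

**Lemma 4.3 (Hidden descent directions).** *Let $s_0=0$, $m^0=0\in\mathbb R^3$, and*
$$s_{k+1}=s_k+\alpha_kV(s_k),\qquad m^{k+1}=(1-\alpha_k/\lambda)m^k+\alpha_k\gamma(s_k).$$
*If $V(s_k)=V(s_{k+1})=1$ for every long step $k$, then $m^k\ge0$ for all $k$.*

*Proof.* Fix $j$. Let $P(s):=1+\sin(s+2\pi j/3)$, $R:=1/V-1$, and $\mu:=PR\ge0$. We show $m_j^k\ge\mu(s_k)$ by induction, starting from $\mu(0)=0$.

For a long step, $m_j^{k+1}\ge\alpha_k/4>0=\mu(s_{k+1})$.

For a short step, write $s=s_k$, $\alpha=\alpha_k$, and $\delta=\alpha V(s)$. Then
$$P(s+\delta)-P(s)\le\delta P'(s)+\frac{\delta^2}2,\qquad R(s+\delta)-R(s)\le\frac{e^{\delta/32}-1}{V(s)}\le\frac\alpha{16}.$$
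Using $0\le P\le2$ and $VR=1-V$, we obtain
$$\mu(s+\delta)-\mu(s)\le\alpha(1-V(s))P'(s)+\frac{\alpha^2}2+\frac\alpha8 .$$
Moreover, $\mu\le\lambda/16$: either $v=1$ and $\mu=0$, or $\mu\le2/v=\lambda/16$. Since $\frac\alpha2+\frac18+\frac1{16}\le\frac14$, it follows that
$$\mu(s+\delta)\le(1-\alpha/\lambda)\mu(s)+\alpha\gamma_j(s)\le m_j^{k+1}.\qquad∎$$

The second block is the staircase
$$U(u):=-a^2\int_0^{u/a}b(\theta)\,d\theta,\qquad b(\theta):=1-20\max\{0,-\cos\theta-\tfrac12\}\in[-9,1].$$
The mean of $-b$ over a period is $\bar b=10\sqrt3/\pi-13/3\in[1,1.2]$. The function $\theta\mapsto\int_0^\theta(-b-\bar b)$ is $2\pi$-periodic and has derivative at least $-2.2$. Therefore
$$U(a\theta)\ge a^2(\bar b\,\theta-14)\qquad\text{for all }\theta\in\mathbb R.\tag{4.3}$$
Let $\zeta_k$ be uniform on $[-1,1]$, $\mathcal F_{k+1}$-measurable, and independent of $\mathcal F_k$. We apply noise only where $b$ departs from its maximum:
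$$\epsilon_k(u):=\varsigma_k\zeta_k\mathbf 1\{\cos(u/a)\le-\tfrac12\},\qquad\varsigma_k:=\min\big\{\sigma,\sqrt{D/(100\alpha_k)}\big\}.$$

**Lemma 4.4 (Noise-driven ascent).** *Let $u_0=0$ and $u_{k+1}=u_k-\alpha_k(U'(u_k)+\epsilon_k(u_k))$. With probability at least $0.99$,*
$$U(u_k)\ge v^2\tau_k-112v^2(S_k+\lambda n_k)-\tfrac D2-56\qquad\text{for all }k.$$

*Proof.* Put $\theta_k:=u_k/a$, $r_k:=\alpha_k\varsigma_k/a$, and $\Phi(\theta):=\theta+\frac12\cos\theta$. Note that $\frac12\le\Phi'\le\frac32$.

If $\cos\theta_k>-\frac12$, then $\theta_{k+1}=\theta_k+\alpha_k$, and $\Phi$ increases by at least $\alpha_k/2$.

Otherwise, $\theta_{k+1}\ge\theta_k-r_k\zeta_k-9\alpha_k$. We have $\mathbb E_k\cos(\theta_k-r_k\zeta_k)=\cos\theta_k\cdot\frac{\sin r_k}{r_k}$, where the quotient is $1$ if $r_k=0$. Together with the elementary bound $1-\frac{\sin r}r\ge\frac17\min\{r^2,1\}$, this gives
$$\mathbb E_k[\Phi(\theta_{k+1})]-\Phi(\theta_k)\ge\tfrac1{28}\min\{r_k^2,1\}-\tfrac{27}2\alpha_k .$$

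Let $\chi_k=1$ if step $k$ is quiet or long, and $\chi_k=0$ otherwise. If $\chi_k=0$, then $\alpha_k\varsigma_k^2=\min\{\alpha_k\sigma^2,D/100\}\ge400a^2$, so $\min\{r_k^2,1\}\ge400\alpha_k$. In all cases, therefore,
$$\mathbb E_k[\Phi(\theta_{k+1})]-\Phi(\theta_k)\ge\tfrac12\alpha_k-14\alpha_k\chi_k .$$

It follows that
$$Y_k:=\Phi(\theta_k)-\Phi(0)-\frac{\tau_k}4+14\sum_{i<k}\alpha_i\chi_i$$
has conditional drift at least $\alpha_k/4$. Given $\mathcal F_k$, its increment lies in an interval of length $3r_k$, and $r_k^2\le\alpha_kD/(100a^2)$.

Hoeffding's lemma [8] states that $\mathbb Ee^{-\beta(X-\mathbb EX)}\le e^{\beta^2l^2/8}$ if $X$ ranges in an interval of length $l$. For $\beta:=20a^2/D$, it gives
$$\mathbb E_k\big[e^{-\beta(Y_{k+1}-Y_k)}\big]\le\exp\big(-\tfrac14\beta\alpha_k+\tfrac98\beta^2r_k^2\big)\le1 .$$
Thus $e^{-\beta Y_k}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it ever exceeds $e^5$ with probability at most $e^{-5}<0.01$.

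Outside that event, $Y_k\ge-D/(4a^2)$ for all $k$. Since $\theta\ge\Phi(\theta)-\Phi(0)$ and $\alpha_i\le\lambda$, we then have
$$\theta_k\ge\frac{\tau_k}4-14(S_k+\lambda n_k)-\frac D{4a^2}.$$
Insert this into (4.3), and use $1\le\bar b\le2$ and $a^2=4v^2\le4$. ∎

#### 4.1.2. Proof of Theorem 4.1

Steps 1–3 use normalized units. In these units, all steps are short in case (a), as Step 4 will confirm.

**Step 1:** *The speed profile.* Let $q(t):=1/\cosh(t/32)$. Then
$$q(0)=1,\quad q'(0)=0,\quad|q'|\le q/32,\quad|q''|\le32^{-2},\quad\int_0^\infty q=16\pi.$$
Split the steps into single long steps and maximal runs of short steps. We set $V=1$ on $(-\infty,0]$ and construct $V$ and $\{s_k\}$ from left to right.

For a long step, set $V=1$ on $[s_k,s_k+\alpha_k]$.

For an infinite run starting at position $s'$, set $V:=v+(1-v)Q$ on $[s',\infty)$, where $Q(s):=q(s-s')$. This is the only piece that occurs in case (a), so there $V$ does not depend on the step sizes.

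For a finite run starting at $s'$, whose step sizes sum to $T$, consider $V=v+(1-v)Q$ with
$$Q(s):=1-(1-q(s-s'))(1-q(s''-s))$$
and a parameter $s''\in[s',s'+T]$. The position at the end of the run depends continuously on $s''$ and lies in $[s',s'+T]$. We may therefore choose $s''$ equal to that position, and we use this $V$ on $[s',s'']$.

On each run, $|Q'|\le Q/32$ and $|Q''|\le1$. At its finite endpoints, $Q=1$ and $Q'=0$. The pieces cover $\mathbb R$, since infinitely many long steps force $s_k\to\infty$. Hence $V$ is a speed profile satisfying the hypothesis of Lemma 4.3.

The integral of $Q$ over a run is at most $32\pi\le101$. Within a run, $v\alpha_i\le s_{i+1}-s_i$, and $Q(s_i)\le2Q(s)$ for $s\in[s_i,s_{i+1}]$. Summing over the steps of the run that precede $s_k$, we find
$$\int_{s'}^{s_k}V\le v\sum_i\alpha_iV(s_i)+101\le v^2\sum_i\alpha_i+\sum_iQ(s_i)(s_{i+1}-s_i)+101\le v^2\sum_i\alpha_i+303.\tag{4.4}$$

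**Step 2:** *The objective.* Define $\Gamma$ by $\Gamma(0)=0$ and $\Gamma'=-V$, except that on the interval of a long step $k$ we take
$$\Gamma'(s):=-1+\Big(2+\frac{8000}{\alpha_k}\Big)\sin^2\frac{\pi(s-s_k)}{\alpha_k}.$$
Then $\Gamma'(s_k)=-V(s_k)$ for all $k$, and every long step raises $\Gamma$ by $4000$. Since long steps exceed $1/400$, the function $\Gamma'$ is bounded and Lipschitz with absolute constants. At most $n_k+1$ runs begin before step $k$, so (4.4) gives
$$\Gamma(s_k)\ge-v^2\tau_k-303(n_k+1)+4000n_k.\tag{4.5}$$

To obtain an objective that is bounded below, let $\Theta(w):=\int_0^w\min\{1,\max\{0,2+r/D\}\}\,dr$. Then $\Theta(w)=w$ for $w\ge-D$, and $\Theta\ge-3D/2$. For $x=(s,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^3$, set
$$f(s,u,y):=\Theta\big(\Gamma(s)+U(u)\big)+\sum_{j=1}^3\gamma_j(s)\sin y_j.\tag{4.6}$$
The error at $x^k=(s,u,y)$ is $e^k:=(0,\epsilon_k(u),0)$. It satisfies (S.1) and $\|e^k\|\le\sigma$.

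The functions $\Theta'$, $\Gamma'$, $U'$, $\gamma_j$, and $\gamma_j'$ are all bounded and Lipschitz with absolute constants. Hence $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^5$ for an absolute constant $\ell$, which we take to be at least $800$.

We have $f(0)=0$, $f\ge-3D/2-4$, and $\|F(0)\|^2\le6$. The weight of $\|F\|^2$ in $H$ is at most $1/(8\ell)$. Thus we have constructed an $(\ell,2D,\sigma)$-instance.

**Step 3:** *The trajectory.* Run Norm-SGD on this instance. Define $s_k$, $m^k$, and $u_k$ by the recursions in Lemmas 4.3 and 4.4, using the same $\alpha_k$ and $\zeta_k$. We work on the event of Lemma 4.4.

Since $112v^2\lambda\le3584$ and $3584+303\le4000$, adding (4.5) to the bound of that lemma gives
$$\Gamma(s_k)+U(u_k)\ge-112v^2S_k-\tfrac D2-359 .$$
The right-hand side is at least $-D$ whenever
$$S_k\le D/(448v^2).\tag{4.7}$$
For such $k$,
$$\nabla f(s_k,u_k,0)=\big(-V(s_k),\,U'(u_k),\,\gamma(s_k)\big).$$
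By Lemma 4.3, the projection of $(s_k,u_k,-m^k)$ onto the feasible set is $(s_k,u_k,0)$. The sequence $S_k$ is non-decreasing, so induction shows that
$$z^k=(s_k,u_k,-m^k),\qquad x^k=(s_k,u_k,0)$$
for all $k$ satisfying (4.7). For these $k$ and every $t>0$,
$$F^t_{\rm nat}(x^k)=\big(-V(s_k),\,U'(u_k),\,\min\{\gamma(s_k),0\}\big).$$
By (4.2), this vector has norm at least $1/8$.

**Step 4:** *Rescaling.* We return to the parameters of the theorem and put $G:=16\varepsilon$. Apply Steps 1–3 with
$$\hat\lambda=\frac\kappa\ell,\qquad\hat\alpha_k=\frac{L\alpha_k}\ell,\qquad\hat\sigma=\frac\sigma G,\qquad D=\frac{L\Delta}{2\ell G^2}.$$
We have $D\ge160000$ if $c$ is small enough, and $\hat\alpha_k\le\hat\lambda$. In case (a), $\hat\alpha_k\le2/\ell\le1/400$, so all steps are short.

Use the objective $x\mapsto\frac{\ell G^2}Lf\big(\frac{L}{\ell G}x\big)$, and multiply the errors by $G$. This is an $(L,\Delta,\sigma)$-instance. Its iterates are the normalized ones multiplied by $\ell G/L$. Under (4.7), their natural residuals are at least $G/8=2\varepsilon$.

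Finally, $v=\min\{1,32\ell/\kappa\}\le64\ell/(1+\kappa)$. A quiet step satisfies
$$\alpha_k\le\min\Big\{\lambda,\frac\ell{400L}\Big\}\qquad\text{and}\qquad L\sigma^2\alpha_k<1600\,\ell G^2v^2.$$
Hence $\alpha_k\le C\alpha_*$ for an absolute constant $C$. In the original units, (4.7) says that the quiet steps sum to at most $\Delta/(896G^2v^2)$. This threshold is at least $c\tau_*$ if $c$ is small enough, which proves (4.1). The sum in (4.1) is at most $kC\alpha_*$, so it covers all $k\le(c/C)\mathsf K$. ∎

### 4.2. Constant step sizes and small proximal parameters

The last example shows that the varying steps in Theorem 3.3 are needed.

**Proposition 4.5.** *Let $\kappa\le1$ and $8\varepsilon^2\le L\Delta$. There is an $(L,\Delta,\sigma)$-instance in $\mathbb R^2$ such that, for every constant step size $\alpha\in(0,\lambda]$,*
$$\mathbb E[\operatorname{dist}(0,\partial\psi(x^k))^2]\le\varepsilon^2\quad\Longrightarrow\quad k\ge\frac{L\Delta\sigma^2}{64\,\kappa\,\varepsilon^4}.$$

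*Proof.* Let $z^0=0$ and $\varphi(s,y):=y^2/(2\lambda)$. Let $f$ depend only on $s$, with
$$f'(s)=\min\big\{0,\,-2\varepsilon+L\max\{0,s-\Delta/(4\varepsilon)\}\big\}.$$
Then $H(0)-\bar\psi\le\Delta/2+5\varepsilon^2/(2L)\le\Delta$. Take $e^k=(0,\pm\sigma)$ with independent fair signs.

As long as $k\alpha\le\Delta/(8\varepsilon^2)$, we have $\partial_s\psi(x^k)=-2\varepsilon$. The hypothesis therefore forces $k\alpha>\Delta/(8\varepsilon^2)\ge\lambda$.

With $\theta:=\alpha/(2\lambda)$, the derivative $\nu_k:=\partial_y\psi(x^k)$ obeys $\nu_{k+1}=(1-\theta)\nu_k\mp\theta\sigma$. Thus
$$\varepsilon^2\ge\mathbb E[\nu_k^2]=\frac{\theta\sigma^2}{2-\theta}\big(1-(1-\theta)^{2k}\big)\ge\frac{\alpha\sigma^2}{8\lambda}.$$
Combining this with $k\alpha>\Delta/(8\varepsilon^2)$ proves the claim. ∎

Together with Theorem 4.1, this shows that (3.2) is the exact order for constant steps $\alpha\le\lambda$ and mean-square stationarity, for every $\lambda>0$ and $\varepsilon^2\le cL\Delta$.

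## 5. Conclusion

For small $\varepsilon$ and the step size classes of Theorem 4.1, the complexity of Norm-SGD is of order $\mathsf K$. The averaging that keeps its iterates on an active face also delays their departure from a wrong one. For $\lambda\ge1/L$, this costs a factor $(\lambda L)^2$ without noise and $(\lambda L)^4$ with noise.

These are worst-case statements, and the absolute constants have not been optimized. Our lower bounds do not cover steps larger than $\lambda$, adaptive steps larger than $2/L$, or rules that use the current sample. We also do not know whether the fourth power persists in fixed dimension for additive isotropic noise.

## Appendix A. Derivation of preparatory lemmas

### A.1. Proof of Lemma 2.1

Let $p^k:=\operatorname{prox}_{\lambda\varphi}(w^k)$ and $\omega^k:=(p^{k+1}-p^k)/\alpha_k$. Since $\lambda^{-1}(w^{k+1}-p^{k+1})\in\partial\varphi(p^{k+1})$,
$$\psi(p^{k+1})-\psi(p^k)\le\alpha_k\big\langle\nabla f(p^k)+\lambda^{-1}(w^{k+1}-p^{k+1}),\omega^k\big\rangle+\tfrac L2\alpha_k^2\|\omega^k\|^2 .$$
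The first argument of the inner product equals
$$-r^k-(\alpha_k^{-1}-\lambda^{-1})(w^{k+1}-w^k)-\lambda^{-1}\alpha_k\omega^k.$$
Firm nonexpansiveness of the proximity operator gives $\langle w^{k+1}-w^k,\omega^k\rangle\ge\alpha_k\|\omega^k\|^2$. As $\alpha_k\le\min\{\lambda,1/L\}$, we obtain
$$\psi(p^{k+1})-\psi(p^k)\le\alpha_k\big(\|r^k\|\|\omega^k\|-\tfrac12\|\omega^k\|^2\big)\le\alpha_k\|r^k\|^2-\tfrac14\alpha_k\|\omega^k\|^2 .$$
Hence
$$\sum_{k<K}\alpha_k\|\omega^k\|^2\le4(\psi(p^0)-\bar\psi)+4\sum_{k<K}\alpha_k\|r^k\|^2.\tag{A.1}$$

The definition of $F$ gives
$$F(w^{k+1})=\Big(1-\frac{\alpha_k}\lambda\Big)F(w^k)+\frac{\alpha_k}\lambda\Big[-r^k-\omega^k+\frac\lambda{\alpha_k}\big(\nabla f(p^{k+1})-\nabla f(p^k)\big)\Big].$$
The bracket has norm at most $\|r^k\|+(1+\kappa)\|\omega^k\|$. We use convexity of $\|\cdot\|^2$, multiply by $\lambda$, and sum:
$$\sum_{k<K}\alpha_k\|F(w^k)\|^2\le\lambda\|F(w^0)\|^2+2\sum_{k<K}\alpha_k\big(\|r^k\|^2+(1+\kappa)^2\|\omega^k\|^2\big).$$
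It remains to insert (A.1) and $\lambda\|F(w^0)\|^2=4(1+\kappa^2)(H(w^0)-\psi(p^0))$. ∎

### A.2. Proof of Lemma 2.2

Let $y$ attain $R:=\mathcal R_t(z)$, and put $\phi:=h+\langle B(z),\cdot\rangle$. Since $\alpha\le\lambda$, the map $T:=\mathrm{id}-\alpha\nabla\phi$ is nonexpansive. We compare Norm-SGD with the gradient iterates $y^i:=T^iz$. For $i\le N$,
$$\|y^i-z\|\le2\|z-y\|+\|T^iy-y\|\le2\|z-y\|+t\|\nabla\phi(y)\|\le3tR.\tag{A.2}$$

The standard inequalities for smooth convex functions [13, Theorem 2.1.5] give
$$2\alpha(\phi(y^i)-\phi(y))\le\|y^{i-1}-y\|^2-\|y^i-y\|^2,$$
$$\phi(y^{i-1})-\phi(y^i)\ge\tfrac\alpha2\big(\|\nabla\phi(y^{i-1})\|^2+\|\nabla\phi(y^i)\|^2\big).$$
The norms $\|\nabla\phi(y^i)\|$ are non-increasing because $T$ is nonexpansive. So the second inequality implies $\phi(y^i)\ge\phi(y^N)+(N-i)\alpha\|\nabla\phi(y^N)\|^2$. Summing the first one over $i=1,\dots,N$ and using convexity,
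$$\begin{aligned}N(N-1)\alpha^2\|\nabla\phi(y^N)\|^2&\le\|z-y\|^2-\|y^N-y\|^2-2t\langle\nabla\phi(y),y^N-y\rangle\\&\le\|z-y\|^2+t^2\|\nabla\phi(y)\|^2=t^2R^2 .\end{aligned}$$
Therefore
$$\|\nabla\phi(y^N)\|^2\le(1+2/N)R^2.\tag{A.3}$$

Index the Norm-SGD iterates so that $z^0=z$ and $z^N=z^+$, and let $\delta_i:=\|z^i-y^i\|$. We have
$$z^{i+1}=Tz^i-\alpha(B(z^i)-B(z))-\alpha e^i.$$
By (A.2), (S.1)–(S.2), and $\alpha L\le1/N$,
$$\mathbb E_i[\delta_{i+1}^2]\le\big((1+\alpha L)\delta_i+3\alpha LtR\big)^2+\alpha^2\sigma^2\le(1+\tfrac1N)^3\delta_i^2+18N\alpha^2L^2t^2R^2+\alpha^2\sigma^2 .$$
Since $\delta_0=0$, this yields
$$\mathbb E[\delta_N^2]\le e^3t^2\big(18L^2t^2R^2+\sigma^2/N\big).\tag{A.4}$$

Finally, test $\mathcal R_{t/2}(z^+)$ with $y^N$. By (A.2), Young's inequality, and $Lt\le1$,
$$\begin{aligned}\mathcal R_{t/2}(z^+)^2&\le\big(\|\nabla\phi(y^N)\|+3LtR+L\delta_N\big)^2+4t^{-2}\delta_N^2\\&\le(1+Lt)\|\nabla\phi(y^N)\|^2+36LtR^2+8t^{-2}\delta_N^2 .\end{aligned}$$
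Take expectations and apply (A.3) and (A.4). The claim follows because $38+144e^3\le3000$. ∎
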